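# A Sharp Approximation Threshold for Top-K Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-K influence maximization, introduced by Chakraborty, Ranu, Mantri and De, asks for at most $b$ seeds in an $n$-node network that maximize the sum of the $K$ largest weighted infection probabilities among the other nodes. We show that under the independent cascade model, when $K$ is any constant fraction of $n$ up to $0.468$, the approximation threshold is

$$\frac nK+\frac1{e-1}.$$

A randomized polynomial-time algorithm comes within any additive constant $\varepsilon>0$ of this factor, and beating it by $\varepsilon$ is NP-hard. Unless NP has randomized quasi-polynomial-time algorithms, the same formula remains the threshold as $n/K$ grows up to $2^{(\log n)^{1-\beta}}$, for any fixed $\beta\in(0,1)$. The lower bounds hold for unit weights and three-layer acyclic networks.

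**KEYWORDS:** influence maximization, capacity constraints, hardness of approximation, projection games

## 1 INTRODUCTION

Classical influence maximization has a well-understood computational limit. Under the independent cascade model, greedy selection approximates the expected spread within a factor arbitrarily close to $e/(e-1)$, and any smaller constant is NP-hard [8, 12].

Chakraborty et al. [6] considered campaigns that can serve only $K$ users, and proposed counting only the $K$ best non-seed nodes. They showed that this objective is neither monotone nor submodular, and that maximizing it exactly is NP-hard. Using distorted greedy [11], they stated a guarantee of the form $(1-e^{-\gamma})\mathrm{OPT}-\rho b$. Here $\gamma$ is an instance-dependent weak submodularity ratio and $\rho$ exceeds every node weight. This leaves open how the best achievable factor depends on the capacity.

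The nearest lower bounds concern Densest $k$-Subgraph, whose bipartite form arises from the top-K objective when edge probabilities are tiny. Raghavendra and Steurer [16] rule out all constant factors for that problem under a strengthening of the Unique Games Conjecture. Manurangsi [13] rules out $2^{(\log n)^{1-\beta}}$, assuming that 3SAT needs time $2^{n^{1-o(1)}}$. For constant $r=n/k$, Ghoshal and Lee [10] obtain the order $r/\log r$ under the Small-Set Expansion Hypothesis. These results do not determine a threshold for top-K influence.

### 1.1 Our contributions

Write $\alpha^*=n/K+1/(e-1)$.

**A lower bound in terms of the capacity.** Under the independent cascade model, the factor $\alpha^*-\varepsilon$ is NP-hard whenever $n/K$ is bounded. It is hard under quasi-polynomial-time reductions whenever $n/K\le 2^{(\log n)^{1-\beta}}$. In particular, the general problem has no constant-factor approximation unless P = NP. The bounds persist if the algorithm may also lose an additive $O(b)$, as in [6].

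**A matching algorithm.** We give a randomized algorithm with factor arbitrarily close to $(1+1/K)\max\{e,\alpha^*\}$. It handles every budget and all nonnegative weights, under both independent cascade and linear threshold with uniformly random thresholds. For independent cascade, it matches the lower bound in the ranges above whenever $K\le0.468n$. If nodes of positive weight have no outgoing edges, the match extends to $K=n$, where $\alpha^*$ becomes the classical $e/(e-1)$.

## 2 PRELIMINARIES

This section fixes the diffusion models, the objective and our notion of approximation.

### 2.1 Information diffusion

Let $G=(V,E)$ be a directed graph without loops, with $n$ nodes, edge probabilities $p_{vu}$ and node weights $q_u\ge0$. We use the live-edge descriptions of Kempe et al. [12].

1. **Independent cascade (IC).** Each edge $(v,u)$ is live independently with probability $p_{vu}$.
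2. **Linear threshold (LT), with uniformly random thresholds.** Each node $u$ independently keeps at most one incoming edge live, choosing $(v,u)$ with probability $p_{vu}$.

Let $T_u$ be the random set of nodes other than $u$ that have a live path to $u$. For a seed set $S$ and $u\notin S$, the infection probability is $p(u;S)=\mathbb P(T_u\cap S\ne\emptyset)$.

### 2.2 Top-K influence maximization

Given integers $b\ge1$ and $1\le K\le n$, the problem of [6] is

$$\mathrm{OPT}=\max_{|S|\le b}F_K(S),\qquad F_K(S)=\max_{I\subseteq V\setminus S,\ |I|\le K}\ \sum_{u\in I}q_u\,p(u;S).\tag{1}$$

### 2.3 Our goal

An algorithm has factor $\alpha$ if it returns a feasible $S$ with $F_K(S)\ge\mathrm{OPT}/\alpha$. A randomized algorithm must do so with probability at least $2/3$. We seek the best factor as a function of $r=n/K$. Throughout, $x_+=\max\{x,0\}$ and logarithms are binary. All proofs are in Appendix A.

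## 3 HARDNESS OF MAXIMIZING INFLUENCE FOR TOP-K NODES

We first state the lower bound. We then describe the games from which we reduce and the network built from them.

### 3.1 The lower bound

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$ and $C\ge0$. Let $K(n)\in\{1,\dots,n\}$ be computable in time polynomial in $n$. Suppose that, on all three-layer acyclic IC networks with unit weights and $K=K(n)$, a polynomial-time algorithm returns a feasible $S$ with*

$$F_K(S)\ge\frac{\mathrm{OPT}}{\alpha^*-\varepsilon}-Cb.$$

*(i) If $n/K(n)$ is bounded, then $\mathrm P=\mathrm{NP}$.*

*(ii) If $n/K(n)\le2^{(\log n)^{1-\beta}}$ for a fixed $\beta\in(0,1)$ and all large $n$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

*For a randomized algorithm, the conclusions are $\mathrm{NP}\subseteq\mathrm{BPP}$ and $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, respectively.*

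The formula for $\alpha^*$ comes from two kinds of receiving nodes. After scaling, a good seed set gives about $K$ *common* receivers a value close to $e/(e-1)$ each. It gives $n-K$ *selective* receivers an average value of $1$, concentrated on so few of them that they use almost no capacity. Its total is therefore about

$$K\frac e{e-1}+(n-K)=K\alpha^*.$$

In a negative instance, every seed set earns at most about $1$ per unit of capacity.

### 3.2 Mixing projection games

**Definition 2.** *A projection game consists of a biregular bipartite multigraph with sides $A$ and $B$, nonempty label sets $\Sigma_a$ for $a\in A$, and a label set $\Sigma$ for the vertices of $B$. Each edge $\omega=(a,v)$ carries a map $\pi_\omega:\Sigma_a\to\Sigma$. A labeling satisfies $\omega$ if $\pi_\omega$ maps the label of $a$ to the label of $v$. The value of the game is the largest fraction of edges that one labeling satisfies.*

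*The game is $\delta$-mixing if, for a uniform edge $(a,v)$ and every $\psi:A\to\mathbb R$,*

$$\operatorname{Var}\big(\mathbb E[\psi(a)\mid v]\big)\le\delta\operatorname{Var}(\psi(a)).$$

The two conditional expectation operators are adjoint, so exchanging $A$ and $B$ gives an equivalent definition. Mixing will prevent a seed set from profiting by concentrating its budget on part of the game. Expansion plays a similar role in [16].

**Proposition 3.** *Given a graph $H$ on $N\ge2$ vertices, one can construct a $\delta$-mixing projection game whose value is $1$ if $H$ is 3-colorable and at most $\delta$ otherwise. This takes (i) polynomial time for every constant $\delta>0$, and (ii) time $(1/\delta)^{O(\log^6N)}$ for every $0<\delta\le1/N$.*

Both constructions adapt known ones. Part (i) groups vertices into tuples, as in Moshkovitz's fortification [14]. Part (ii) is a manifold-versus-point game [7, 18] with the vanishing certificates used in [4]. We give the details because we need the mixing property.

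### 3.3 Construction of the network

Fix a game and powers of two $k\ge2$ and $m\ge2k$. Put

$$c_k=1-(1-1/k)^k,\qquad X=\{(a,\tau):a\in A,\ \tau\in\Sigma_a\},\qquad b=|A|.$$

Note that $1/c_k<2$ and that $1/c_k\to e/(e-1)$ as $k\to\infty$. For $S\subseteq X$, let $S_a=\{\tau:(a,\tau)\in S\}$.

**Selective scores.** Let $\mathcal H$ be a pairwise independent family of maps $\Sigma\to[m]$ with uniform marginals. For each of the $J=|B||\mathcal H|$ pairs $(v,h)$, define

$$\phi_{v,h}(S)=m\cdot\mathbb P\big(h(\sigma)=1\text{ for some }\sigma\in\pi_\omega(S_a)\big),\tag{2}$$

where $\omega=(a,v)$ is a uniform edge at $v$.

**The common score.** This score is a version of Feige's coverage gadget [8]. Draw a uniform $v\in B$ and $k$ independent uniform edges $\omega_i=(a_i,v)$. Draw $\chi:\Sigma\to[k]$ from a $2k$-wise independent family with uniform marginals. Define

$$\phi_0(S)=\frac1{c_k}\,\mathbb P\big(\chi(\sigma)=i\text{ for some }i\in[k]\text{ and }\sigma\in\pi_{\omega_i}(S_{a_i})\big).\tag{3}$$

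For fixed $k$, polynomials over a binary field give both families with size polynomial in $|\Sigma|$ and $m$.

**Proposition 4.** *(a) If the game has value $1$, then some $S\subseteq X$ of size $b$ has $\phi_0(S)=1/c_k$, and has $\phi_{v,h}(S)=m$ for exactly $J/m$ pairs $(v,h)$.*

*(b) If the game is $m^{-5}$-mixing and has value at most $m^{-5}$, then every $S\subseteq X$ with $|S|\le b$ satisfies*

$$\phi_0(S)\le1+\frac1m,\qquad \mathbb E_{v,h}\big(\phi_{v,h}(S)-1\big)_+\le\frac2m.$$

**From scores to infection probabilities.** By listing the random choices in (2) and (3), we can write each score as

$$\phi_j(S)=w_j\cdot|\{T\in\mathcal T_j:T\cap S\ne\emptyset\}|.$$

Here $\mathcal T_j$ is a multiset of subsets of $X$, and $w_j|\mathcal T_j|\le m$. We repeat every set $bm^2$ times and rescale, so that $w_j\le1/(bm)$. Set $\theta=1/m^2$. The network has unit weights and three layers.

1. The first layer is $X$.
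2. The second has one *relay* for each score $j$ and each $T\in\mathcal T_j$. Every node of $T$ has an edge of probability $1$ to this relay.
3. The third consists of *receivers*. A receiver of type $j$ has an incoming edge of probability $\theta w_j$ from every relay of score $j$.

Let $n_0$ be the number of nodes in the first two layers. Then $b,J\le n_0$. For fixed $k$, the number $n_0$ is polynomial in $m$ and the size of the game.

Given $n$ and $K$, create $K-n_0$ receivers of the common type. Divide another $n-K$ receivers as evenly as possible among the $J$ selective types. The network has exactly $n$ nodes, and any of them may be seeded.

**Proposition 5.** *Suppose $m^4n_0\le K\le n\le mK$, and let $\alpha_k=r-1+1/c_k$. In cases (a) and (b) of Proposition 4, respectively,*

$$\mathrm{OPT}\ge\theta K\Big(\alpha_k-\frac{5r}m\Big)\qquad\text{and}\qquad\mathrm{OPT}\le\theta K\Big(1+\frac{5r}m\Big).$$

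## 4 DESIGN OF A MATCHING ALGORITHM

We now show that both terms of $\alpha^*$ are correct, by rounding a linear program.

### 4.1 The relaxation

We first sample reverse reachable sets [5]. As in [15], we condition them on being nonempty, which accommodates very small edge probabilities.

**Proposition 6.** *Under IC or LT, for any $\eta\in(0,1)$, one can sample pairs $(u,T)$ with $T\subseteq V\setminus\{u\}$ and weights $w_{uT}\ge0$ in time polynomial in the input size and $1/\eta$, as follows. The total weight is at most $n^2\,\mathrm{OPT}$. With probability at least $2/3$, the function*

$$\widehat F(S)=\max_{I\subseteq V\setminus S,\ |I|\le K}\ \sum_{u\in I}\sum_Tw_{uT}\,\mathbf 1[T\cap S\ne\emptyset]$$

*differs from $F_K(S)$ by at most $\eta\,\mathrm{OPT}$ for every $S$.*

Let $x_u$ represent seeding $u$, and let $y_u$ represent counting $u$ in $I$. The following program, in nonnegative variables, is a relaxation of maximizing $\widehat F$:

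$$\begin{aligned}\text{maximize }\ &\sum_{u,T}w_{uT}z_{uT}\\ \text{subject to }\ &z_{uT}\le y_u,\quad z_{uT}\le\sum_{v\in T}x_v,\quad x_u+y_u\le1,\quad\sum_ux_u\le b,\quad\sum_uy_u\le K.\end{aligned}\tag{4}$$

### 4.2 Rounding

Give each node $u$ three possible roles: *seed* with probability $s_u$, *target* with probability $t_u$, and *idle* otherwise. If nodes choose independently, the expected value collected by the targets is

$$\Phi(s,t)=\sum_{u,T}w_{uT}\,t_u\Big(1-\prod_{v\in T}(1-s_v)\Big).$$

A three-role version of pipage rounding [1] retains almost all of this value.

**Proposition 7.** *Suppose $s,t\ge0$, $s_u+t_u\le1$ for all $u$, $\sum_us_u\le b$ and $\sum_ut_u\le K$. In polynomial time one can find $S$ with $|S|\le b$ and $\widehat F(S)\ge\Phi(s,t)/(1+1/K)$.*

**Algorithm 1**

**Require:** an instance of (1) and $\varepsilon\in(0,1)$.

1. Set $\alpha=\max\{e,\alpha^*\}$, and sample as in Proposition 6 with $\eta=\varepsilon/(4\alpha)$.
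2. Solve (4).
3. For each $u$, set $s_u=1-e^{-x_u}$ and $t_u=\dfrac1\alpha\Big(1+\dfrac{y_u}{e-1}\Big)$.
4. Return the set given by Proposition 7.

Every node receives target probability at least $1/\alpha$, however small $y_u$ is. This accounts for the term $n/K$, and the part proportional to $y_u$ accounts for $1/(e-1)$. The damping $1-e^{-x_u}$, familiar from measured continuous greedy [9], leaves room for both roles at the same node.

**Theorem 8.** *Under IC or LT, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $2/3$, its output satisfies*

$$F_K(S)\ge\frac{(1-\varepsilon)\,\mathrm{OPT}}{(1+1/K)\max\{e,\alpha^*\}}.$$

*If nodes of positive weight have no outgoing edges, a variant achieves this with $\alpha^*$ in place of the maximum.*

**Corollary 9.** *Consider IC with $K=K(n)$ as in case (i) or (ii) of Theorem 1, and suppose $K\le0.468n$. For every fixed $\varepsilon\in(0,1/2)$, the factor $\alpha^*+\varepsilon$ is achievable in randomized polynomial time. The factor $\alpha^*-\varepsilon$ is not, unless the corresponding randomized conclusion of Theorem 1 holds.*

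*For networks in which nodes of positive weight have no outgoing edges, both statements hold without the condition $K\le0.468n$.*

## 5 CONCLUSION

Under the stated complexity assumptions, the approximation threshold of top-K influence maximization in IC networks is $n/K+1/(e-1)$ throughout the range $n/2^{(\log n)^{1-\beta}}\le K\le0.468n$. Some lower limit on $K$ is necessary: for constant $K$, one can enumerate $I$ and run greedy selection on $V\setminus I$. Our bounds do not meet on general networks when $n/K<e-1/(e-1)$, and we prove no lower bound for LT.

## A PROOF OF TECHNICAL RESULTS

### A.1 Proof of Theorem 1

We use Propositions 3 and 5, which are proved below. Choose $k$ with $1/c_k>e/(e-1)-\varepsilon/2$, so that $\alpha_k>\alpha^*-\varepsilon/2$. Let $R$ be an upper bound on $r$, to be specified. Let $m$ be the least power of two that is at least $\max\{2k,C,36R^2/\varepsilon\}$. Given a graph $H$ on $N$ vertices, build the game of Proposition 3 with $\delta=m^{-5}$, and then the network of Section 3.3.

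In case (i), take $R$ to be an integer constant and $n=Rm^4n_0$. The reduction takes polynomial time.

In case (ii), let $D=\lceil\log N\rceil$, and fix a positive integer $c$ with $(c+7)(1-\beta)\le c$. Take $R=2^{D^c}$ and $n=2^{D^{c+7}}$. Then $r\le R$, while $m^4n_0=2^{O(D^{c+6})}$. The reduction takes quasi-polynomial time.

In both cases $K\ge n/R\ge m^4n_0$ for large $N$, and $r\le m$. Thus Proposition 5 applies. Put $\xi=6r/m$. Since $1+\alpha_k\le3r$,

$$\frac{\alpha_k-\xi}{1+\xi}\ge\alpha_k-\xi(1+\alpha_k)\ge\alpha_k-\frac{18r^2}m>\alpha^*-\varepsilon.$$

Also $Cb\le mn_0\le\theta K/m$. Hence, if $H$ is 3-colorable, the algorithm returns $S$ with

$$F_K(S)>\theta K(1+\xi)-Cb\ge\theta K(1+5r/m).$$

If $H$ is not 3-colorable, no feasible set exceeds the last quantity. In our network the seeds determine which relays are infected, so $F_K(S)$ can be computed exactly in time polynomial in $n$. We can therefore decide 3-colorability, with bounded error if the algorithm is randomized. ∎

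### A.2 Proof of Proposition 3

**Part (i).** The PCP theorem [2] and parallel repetition [17], in the regular form of [8], give the required gap for biregular projection games, for every constant $\delta$. It remains to obtain mixing.

Let $t=\lceil1/\delta\rceil$. Replace $A$ by $A^t$, and label each tuple by a tuple of labels. For each coordinate $i$ and each old edge $(a_i,v)$, join $(a_1,\dots,a_t)$ to $v$ by an edge that applies the old projection to the $i$-th label.

The new game is biregular. Its value is unchanged, because for a fixed labeling of $B$ the coordinates can be optimized separately. For $\psi:B\to\mathbb R$, the quantity $\mathbb E[\psi(v)\mid a_1,\dots,a_t]$ is an average of $t$ independent variables, each of variance at most $\operatorname{Var}\psi$. So the game is $(1/t)$-mixing.

**Part (ii).** We use the list-decoding form of the line-versus-point theorem of Arora and Sudan [3], with the list size bounded by the Johnson bound. Degrees are total degrees.

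> There is an absolute constant $C_0$ with the following property. Let $0<\zeta\le1/2$, let $\mathbb F$ be a finite field of size at least $(2Md/\zeta)^{C_0}$, and let $f:\mathbb F^M\to\mathbb F$. Then there are at most $\zeta^{-C_0}$ polynomials $P_i$ of degree at most $d$ such that the following holds. For any assignment of a polynomial $g_\ell$ of degree at most $d$ to each line $\ell$, a uniform line $\ell$ and a uniform point $p\in\ell$ satisfy
> $$\mathbb P\big(g_\ell(p)=f(p)\text{ and }f(p)\ne P_i(p)\text{ for all }i\big)\le\zeta.$$

Set $D=\lceil\log N\rceil$, $M=2D+1$, $d=10D$ and $\zeta=\delta/2$. Take $\mathbb F$ of prime order $Q=\mathrm{poly}(1/\delta)$, large enough for this theorem and at least $8d\zeta^{-C_0-1}$.

*An algebraic test.* After adding isolated vertices, identify the vertices of $H$ with $\{0,1\}^D$. Let $\mathrm{Adj}(x,y)$ be the multilinear extension of its adjacency matrix. For a polynomial $P$ on $\mathbb F^M$, write $g(x)=P(0,x,0)$. Say that $P$ *passes at* $z=(x,y)\in\mathbb F^{2D}$ if

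$$g(x)^3-g(x)=\sum_{j=1}^{2D}(z_j^2-z_j)P(j,z),$$

$$\mathrm{Adj}(z)\prod_{c\in\{\pm1,\pm2\}}\big(g(x)-g(y)-c\big)=\sum_{j=1}^{2D}(z_j^2-z_j)P(2D+j,z).$$

Suppose $H$ has a proper coloring by $\{-1,0,1\}$, and let $g$ be its multilinear extension. Both left sides have degree at most $6D$ and vanish on $\{0,1\}^{2D}$. Dividing by the polynomials $z_j^2-z_j$ therefore leaves remainder zero and quotients of degree at most $6D$. Interpolating $g$ and these quotients along the first variable gives a polynomial $P$ of degree at most $d$ that passes everywhere.

Conversely, if both equations are polynomial identities, then $g$ is a proper 3-coloring. So if $H$ is not 3-colorable, the Schwartz–Zippel lemma shows that every $P$ of degree at most $d$ passes on at most a $5d/Q$ fraction of the points $z$.

*The game.* Let $B=\mathbb F^M$ and $\Sigma=\mathbb F$. The vertices of $A$ are the tuples $a=(x,y,\xi,\xi')$ with $x,y\in\mathbb F^D$ and $\xi,\xi'\in\mathbb F^M$. Each defines a linear map $\Gamma_a:\mathbb F^6\to\mathbb F^M$ by

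$$\Gamma_a(w)=(w_1,\ w_2x+w_3y,\ w_4y)+w_5\xi+w_6\xi'.$$

The test at $(x,y)$ reads $P$ at the images of the points

$$(0,1,0,0,0,0),\qquad(0,0,1,0,0,0),\qquad(j,1,0,1,0,0)\quad(1\le j\le4D).$$

Let $\Sigma_a$ consist of the polynomials $U$ on $\mathbb F^6$ of degree at most $d$ whose values at these points satisfy the two equations. This set is nonempty, since it contains $U(w)=w_3$.

Call $(w_5,w_6)$ the *tail* of $w$. For each $w$ with nonzero tail, add an edge $(a,\Gamma_a(w))$ with projection $U\mapsto U(w)$. For each such $w$, the point $\Gamma_a(w)$ is uniform when $a$ is uniform, so the game is biregular. It can be built in time $Q^{O(D^6)}$. If $H$ is 3-colorable, the labels $P\circ\Gamma_a$ and $P(v)$ satisfy every edge.

*Mixing.* Two independent uniform nonzero tails are linearly dependent with probability $1/(Q+1)$. When the tails of $w,w'$ are linearly independent, $\Gamma_a(w)$ and $\Gamma_a(w')$ are independent uniform points. Thus for $\psi:B\to\mathbb R$ of mean zero, Cauchy–Schwarz gives

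$$\mathbb E_a\big(\mathbb E_w\psi(\Gamma_a(w))\big)^2=\mathbb E_{w,w'}\mathbb E_a\big[\psi(\Gamma_a(w))\psi(\Gamma_a(w'))\big]\le\frac{\operatorname{Var}\psi}{Q+1}\le\delta\operatorname{Var}\psi.$$

*Soundness.* Suppose $H$ is not 3-colorable. Fix labels $U_a$ and $f:B\to\mathbb F$, and let $P_i$ be the polynomials associated with $f$ by the quoted theorem.

Draw a uniform $a$, a uniform pair $w^0,w^1$ with linearly independent tails, and a uniform $\lambda\in\mathbb F$. Then $w=w^0+\lambda w^1$ specifies a uniform edge at $a$. Except with probability at most $1/Q$, we have $\Gamma_a(w^1)\ne0$. Given this, the points $\Gamma_a(w^0+\lambda w^1)$ trace a uniform line, on which $U_a(w^0+\lambda w^1)$ defines a polynomial of degree at most $d$. The line and the polynomial are chosen independently of $\lambda$.

The experiment is therefore a mixture of tests covered by the quoted theorem. The fraction of satisfied edges is at most

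$$\zeta+\frac1Q+\sum_i\mathbb P\big(U_a(w)=P_i(\Gamma_a(w))\big).$$

If $U_a=P_i\circ\Gamma_a$ as polynomials, then $P_i$ passes at $(x,y)$, an event of probability at most $5d/Q$. Otherwise the two polynomials agree on at most a $2d/Q$ fraction of the vectors with nonzero tail. The value is thus at most $\zeta+(1+7d\zeta^{-C_0})/Q\le\delta$. ∎

### A.3 Proof of Proposition 4

**Part (a).** Take a labeling $(\tau_a),(\sigma_v)$ that satisfies every edge, and let $S=\{(a,\tau_a):a\in A\}$. Then $\pi_\omega(S_a)=\{\sigma_v\}$ on every edge. The event in (3) always occurs, with $i=\chi(\sigma_v)$. Also $\phi_{v,h}(S)=m\cdot\mathbf 1[h(\sigma_v)=1]$, which equals $m$ for exactly a $1/m$ fraction of the pairs.

**Part (b).** Put $\delta=m^{-5}$ and $\ell_a=|S_a|$, so that $\mathbb E_a\ell_a\le1$.

*Collisions.* For an integer $D\ge1$ and an edge $\omega=(a,v)$, let $P^D_\omega=\pi_\omega(S_a)$ if $\ell_a\le D$, and let $P^D_\omega=\emptyset$ otherwise. For independent uniform edges $\omega=(a,v)$ and $\omega'=(a',v)$ at a uniform $v$, we claim that

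$$\mathbb E\,|P^D_\omega\cap P^D_{\omega'}|\le D^2\delta.\tag{5}$$

Choose labelings $\tau^1,\dots,\tau^D$ of $A$ such that $S_a\subseteq\{\tau^1_a,\dots,\tau^D_a\}$ whenever $\ell_a\le D$. The left side of (5) is at most

$$\sum_{i,j}\mathbb P\big(\pi_\omega(\tau^i_a)=\pi_{\omega'}(\tau^j_{a'})\big).$$

The $(i,j)$ term is the expected fraction of edges satisfied when $A$ is labeled by $\tau^i$ and each $v$ is labeled by projecting $\tau^j$ along a random edge. It is at most $\delta$, which proves (5).

*The common score.* Let $\Lambda(L)$ be the tangent at $L=k$ to the concave function $1-(1-1/k)^L$. Then $\Lambda(k)=c_k$, and its slope is at least $(1-c_k)/k$. Hence $\Lambda(L)\ge0$ for $L\ge0$, and $\Lambda(L)\ge1$ for $L\ge2k$.

Fix the edges in (3), and let $L=\sum_i\ell_{a_i}$. Suppose first that $L\le2k$ and that the sets $\pi_{\omega_i}(S_{a_i})$ are pairwise disjoint. By $2k$-wise independence, the event in (3) has probability at most $1-(1-1/k)^L\le\Lambda(L)$. If instead $L>2k$, its probability is at most $1\le\Lambda(L)$.

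By (5) with $D=2k$, the remaining choices of edges have probability at most $\binom k2(2k)^2\delta\le2k^4\delta$. Biregularity gives $\mathbb EL\le k$. Since $m\ge2k$,

$$\phi_0(S)\le\frac{c_k+2k^4\delta}{c_k}\le1+\frac{4k^4}{m^5}\le1+\frac1m.$$

*The selective scores.* For a uniform edge $\omega=(a,v)$ at $v$, define

$$\nu_v(\sigma)=\mathbb P(\sigma\in P^m_\omega\mid v),\qquad\mu_v=\mathbb E[\min\{\ell_a,m\}\mid v].$$

A union bound in (2) gives

$$\phi_{v,h}(S)\le Y_{v,h}:=m\,\mathbb P(\ell_a>m\mid v)+m\sum_\sigma\nu_v(\sigma)\,\mathbf 1[h(\sigma)=1].$$

Since $h$ has uniform marginals, $\mathbb E_hY_{v,h}\le\mu_v$. By pairwise independence and (5) with $D=m$,

$$\mathbb E_v\operatorname{Var}_h(Y_{v,h})\le m\,\mathbb E_v\sum_\sigma\nu_v(\sigma)^2\le m^3\delta.$$

Moreover, $\bar\mu:=\mathbb E_v\mu_v\le1$, and mixing gives

$$\operatorname{Var}(\mu_v)\le\delta\,\mathbb E_a\big[\min\{\ell_a,m\}^2\big]\le m\delta.$$

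Finally,

$$(\phi_{v,h}(S)-1)_+\le|Y_{v,h}-\mathbb E_hY_{v,h}|+|\mu_v-\bar\mu|.$$

By Cauchy–Schwarz, the right side has expectation at most $\sqrt{m^3\delta}+\sqrt{m\delta}\le2/m$. ∎

### A.4 Proof of Proposition 5

Let $S\subseteq V$ with $|S|\le b$, and let $u\notin S$ be a receiver of type $j$. A relay is infected exactly when it is seeded or its set $T$ meets $S$. The seeded relays of score $j$ have total weight at most $bw_j\le1/m$. Write $\phi=\phi_j(S\cap X)$, so that $\theta\phi\le1/m$. Independence of the edges into $u$, and a union bound, give

$$\theta\phi\Big(1-\frac1m\Big)\le1-e^{-\theta\phi}\le p(u;S)\le\theta\Big(\phi+\frac1m\Big).\tag{6}$$

Each selective type has between $(n-K)/J-1$ and $(n-K)/J+1$ receivers.

**Case (a).** Use the seed set from Proposition 4(a). The number of selective receivers with score $m$ is at least $(n-K-J)/m$ and at most $(n-K+J)/m\le rK/m\le K$. Put all of them in $I$, and add as many common receivers as possible. Since $n_0\le K/m$, at least $K(1-r/m)$ common receivers are added. The scores in $I$ sum to at least

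$$(n-K-J)+\frac K{c_k}\Big(1-\frac rm\Big)\ge K\Big(\alpha_k-\frac{3r}m\Big).$$

Now (6) and $\alpha_k\le2r$ give $\mathrm{OPT}\ge\theta K(\alpha_k-5r/m)$.

**Case (b).** Take any feasible $S$ and $I$. The first two layers contribute at most $n_0\le\theta K/m$. By (6), a receiver with score $\phi$ contributes at most $\theta\big(1+1/m+(\phi-1)_+\big)$.

By Proposition 4(b), the terms $(\phi-1)_+$ sum to at most $K/m$ over all common receivers. Over all selective receivers, they sum to at most $(n-K+J)\cdot2/m\le2rK/m$. Therefore

$$\mathrm{OPT}\le\theta K\Big(1+\frac{3+2r}m\Big)\le\theta K\Big(1+\frac{5r}m\Big).\qquad∎$$

### A.5 Proof of Proposition 6

Let $\kappa_u=\mathbb P(T_u\ne\emptyset)$, which is the probability that some edge into $u$ is live. Seeding $v$ alone shows that $q_up_{vu}\le\mathrm{OPT}$. Hence $q_u\kappa_u\le n\,\mathrm{OPT}$.

For each $u$ with $\kappa_u>0$, draw $M$ independent copies of $T_u$ conditioned on being nonempty, and give each weight $q_u\kappa_u/M$. Under IC, this is done by first drawing the earliest live incoming edge, in a fixed order, from its conditional distribution. Under LT, one draws the unique live incoming edge. The total weight is at most $n^2\,\mathrm{OPT}$.

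Take $M=O(n^5/\eta^2)$. By Hoeffding's inequality and a union bound over at most $n2^n$ pairs $(u,S)$, with probability at least $2/3$ every conditional hitting probability is estimated within $\eta/n^2$. Each $q_up(u;S)$ with $u\notin S$ is then estimated within $\eta\,\mathrm{OPT}/n$. Summing over $u\in I$ proves the claim. ∎

### A.6 Proof of Proposition 7

Add a dummy node that occurs in no term of $\Phi$. Give it target probability zero, and choose its seed probability so that $\sum_us_u$ becomes an integer at most $b$.

Suppose two nodes $v\ne v'$ both give positive probability to the same two roles. An *exchange* moves probability $\lambda$ from one of these roles to the other at $v$, and in the opposite direction at $v'$. It preserves $\sum_us_u$ and $\sum_ut_u$.

Each term $t_u(1-\prod_{w\in T}(1-s_w))$ is a convex polynomial of degree at most two in $\lambda$. Indeed, $u\notin T$, so a quadratic coefficient can arise in only two ways.

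- Both nodes lie in $T$. Their seed probabilities move in opposite directions, so the coefficient is nonnegative.
- One node is $u$, the other lies in $T$, and the roles are seed and target. Then $t_u$ and the other node's seed probability move in the same direction, so the coefficient is again nonnegative.

We can therefore move $\lambda$ to an endpoint of its feasible interval without decreasing $\Phi$. This makes a positive role probability zero and creates no new positive one. After $O(n)$ exchanges, none is available.

Call $v$ *split* if $0<s_v<1$. At most one split node now has positive target probability, and at most one has positive idle probability. Since $\sum_us_u$ is an integer, there are either no split nodes or exactly two. In the latter case they can be named $v,v'$ so that

$$s_v+s_{v'}=1,\qquad t_v=1-s_v,\qquad t_{v'}=0.$$

Raise $t_{v'}$ to $1-s_{v'}$, which does not decrease $\Phi$. One more exchange, between seed and target, makes both seed probabilities integral.

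Now $s$ is the indicator of a set $S$ of size at most $b$. The vector $t$ vanishes on $S$, has entries in $[0,1]$, and sums to at most $K+1$. Discard the dummy node. Then $\frac K{K+1}t$ is a convex combination of indicators of sets $I\subseteq V\setminus S$ with $|I|\le K$. Since $\Phi$ is linear in $t$, its current value is at most $(1+1/K)\widehat F(S)$. ∎

### A.7 Proof of Theorem 8 and Corollary 9

*Feasibility.* We have $\sum_us_u\le\sum_ux_u\le b$ and

$$\sum_ut_u\le\frac1\alpha\Big(n+\frac K{e-1}\Big)=\frac{K\alpha^*}\alpha\le K.$$

Since $\alpha\ge e$ and $x_u+y_u\le1$,

$$t_u\le\frac{1+y_u}e\le e^{y_u-1}\le e^{-x_u}=1-s_u.\tag{7}$$

Thus Proposition 7 applies.

*Value.* The function $h(z)=z/(1-e^{-z})=z/2+(z/2)\coth(z/2)$ is convex for $z\ge0$, because

$$(x\coth x)''=\frac{2(x\coth x-1)}{\sinh^2x}\ge0.$$

Since $h(0)=1$ by continuity and $h(1)=1+1/(e-1)$, we obtain

$$\Big(1+\frac z{e-1}\Big)(1-e^{-z})\ge z\qquad(0\le z\le1).$$

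Together with the constraints of (4), this gives

$$t_u\Big(1-\prod_{v\in T}(1-s_v)\Big)\ge\frac1\alpha\Big(1+\frac{z_{uT}}{e-1}\Big)(1-e^{-z_{uT}})\ge\frac{z_{uT}}\alpha.$$

On the success event of Proposition 6, it follows that $\Phi(s,t)\ge(1-\eta)\mathrm{OPT}/\alpha$.

To work with rationals, round each $s_u$ down by at most $\eta/n^3$. This preserves feasibility and, by the bound on the total weight, costs at most $\eta\,\mathrm{OPT}$. Propositions 6 and 7 now yield

$$F_K(S)\ge\frac{(1-4\alpha\eta)\,\mathrm{OPT}}{(1+1/K)\alpha}=\frac{(1-\varepsilon)\,\mathrm{OPT}}{(1+1/K)\alpha}.$$

*The variant.* Suppose nodes of positive weight have no outgoing edges, so that they occur in no sampled set $T$. Take $\alpha=\alpha^*$. Reset $s_u=0$ at these nodes and $t_u=0$ at all other nodes, which leaves $\Phi$ unchanged. Since $\alpha^*\ge1+1/(e-1)$, every $t_u$ is at most $1$. So $s_u+t_u\le1$ holds without (7), the only place where $\alpha\ge e$ was used. This proves Theorem 8.

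*The corollary.* If $K\le0.468n$, then $r>e-1/(e-1)$ and hence $\alpha^*>e$. In both cases of Theorem 1, $\alpha^*/K\to0$. Theorem 8 with accuracy $1/n$ therefore gives the factor $\alpha^*+o(1)$, and instances of bounded size can be solved exactly. The lower bound is Theorem 1.

For the last statement, use the variant above, and set the weights of the first two layers of the hard network to zero. Both bounds of Proposition 5 remain valid, because its lower bound counts only receivers. ∎
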